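# Matching the Projection Error of Frequent Directions with Input Rows in One Pass: $\tilde\Theta(\ell^{4/3})$ Rows with Randomness, $\tilde\Theta(\ell^{2})$ Without

Claude

*Autonomous unpublished manuscript*

## Abstract

A Frequent Directions sketch with $\ell$ rows has projection error at most $\ell/(\ell-k)$ at every rank $k<\ell$, but its rows are mixtures of the input. A weighted sample of input rows remains interpretable and sparse. Known one-pass analyses of sampling, however, need about $\ell^2$ rows for the same guarantee. We determine the true cost, up to factors polylogarithmic in the stream length, for one-pass algorithms that can output only rows they have retained.

We give a randomized sampler that retains $\tilde O(\ell^{4/3})$ rows. On any stream fixed in advance, it meets the guarantee at all ranks with high probability. In particular, $\tilde O((k/\varepsilon)^{4/3})$ rows give error $1+\varepsilon$ at rank $k$. The exponent $4/3$ is optimal when all ranks must be served.

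We also show that randomness is essential. A deterministic one-pass algorithm must retain $\Omega(k/\varepsilon^2)$ rows for every $k$ and all small $\varepsilon$, and hence $\Omega(\ell^2)$ rows to serve all ranks. Both deterministic bounds are tight up to logarithmic factors.

## 1 Introduction

A matrix sketch replaces a long stream of rows $A$ by a small matrix $B$, on which PCA and related tasks can be run instead. Desai, Ghashami and Phillips [11] sorted the known sketches into sampling, projection and iterative methods, and compared them under common error measures. For a given size, the iterative methods built on Frequent Directions (FD) [18, 15] were far more accurate. Sampling had a different merit: each row of its sketch is an actual data point.

They tried to improve sampling by drawing rows without replacement, using Priority and VarOpt sampling, and left the projection error of these methods open. Behind this lies a broader question. How close can *any* streaming algorithm that keeps actual rows come to the projection error of FD?

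To our knowledge, all previous one-pass bounds for error $1+\varepsilon$ at rank $k$ use at least $k/\varepsilon^2$ sampled rows, where FD uses $O(k/\varepsilon)$. We show that this quadratic dependence is unavoidable for deterministic algorithms, and that dependent random sampling beats it by a polynomial factor.

### 1.1 Notation and Problem Formalization

The input $A$ has rows $a_1,\dots,a_n\in\mathbb R^d$, which we treat as column vectors in formulas. For a positive semidefinite $G$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\tau_k(G)=\sum_{i>k}\lambda_i$. Put $C=A^TA$ and $\tau_k=\tau_k(C)=\|A-A_k\|_F^2$.

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, use $\|\cdot\|_*$ for the nuclear norm, and abbreviate $-K\preceq E\preceq K$ as $\pm E\preceq K$. Zero coordinates are appended whenever more dimensions are needed. The letter $c$ denotes positive absolute constants that may change between occurrences.

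**Error measure.** Let $Q$ project onto the row space of a best rank-$k$ approximation $B_k$ of $B$. As in [11], for $k<\operatorname{rank}(A)$,
$$
\textsf{proj-err}_k(A,B)=\|A-AQ\|_F^2/\tau_k .
$$
The subspace is computed from $B$ alone. All our bounds hold however ties among singular values are broken.

Let $P$ project onto $k$ top eigenvectors of $C$, and let $E=B^TB-C$. Since $\langle B^TB,Q-P\rangle\ge0$, the *excess* $X=\|A-AQ\|_F^2-\tau_k$ satisfies
$$
X=\langle C,P-Q\rangle\le\langle E,Q-P\rangle. \tag{1}
$$

**Sampling algorithms.** A *sample* is a matrix with rows $\sqrt{w_i}\,a_i$, where $w_i>0$ and $i$ ranges over a subset of $[n]$. A *one-pass sampling algorithm* retains some of the rows seen so far, and finally outputs a sample of the rows it still holds. A dropped row cannot be output. Our lower bounds allow unlimited computation and side information, and allow all weights to be chosen at the end.

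### 1.2 Balanced Sampling, Intuition, and Results

Suppose $\|A\|_F=1$ and we keep $m$ rows. The spectral error $\|E\|_2$ cannot in general be smaller than order $m^{-1/2}$. To see this, take $4m$ rows proportional to $e_0+e_i$, and look at the entries $(0,i)$ of $E$ for the dropped rows. An analysis through covariance error therefore stops at $\varepsilon^{-2}$ rows.

Projection error is less demanding. It is sensitive mainly to errors among eigenvectors that compete for a place in the top $k$. If the competing eigenvalues are near $1/s$, there are $O(s)$ of them. On their span, independent sampling has error about $1/\sqrt{sm}$.

Randomized vector balancing gives a second bound. It has error about $1/m$ in any one fixed direction, and hence $\sqrt s/m$ on any fixed $s$-dimensional subspace. The algorithm does not need to know this subspace, which matters because future rows determine it. Having both bounds gives
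$$
\min\{1/\sqrt{sm},\ \sqrt s/m\}\le m^{-3/4}.
$$

A deterministic algorithm has no such protection. Future rows can place the competing eigenvectors exactly where its error is largest.

### 1.3 Contributions

- We give an unbiased one-pass sampler, Balanced Rows, that retains $O(\ell^{4/3}\log^5(n/\delta))$ rows. On any fixed stream, with probability $1-\delta$, it has $\textsf{proj-err}_k\le1+k/\ell$ for all $k\le\ell$ (Theorem 1). It needs no spectral gap or condition number bound, and does not take $k$ as input.
- We prove that a deterministic one-pass algorithm retaining $m\ge k$ rows has worst-case error $1+\Omega(\sqrt{k/m})$ (Theorem 2). A deterministic variant of our sampler matches this up to logarithmic factors.
- We prove that serving all ranks needs $\Omega(\ell^{4/3})$ rows, even offline (Theorem 3).

For a single rank $k$ well below $\varepsilon^{-2}$, our randomized upper and lower bounds do not meet; see Section 4.2. Our results concern size and error. We do not optimize running time.

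## 2 Matrix Sketching Algorithms

| Method | Input rows | One pass | Rows for $\textsf{proj-err}_k\le1+\varepsilon$ |
|---|---|---|---|
| FD [15] | no | yes | $O(k/\varepsilon)$ |
| Deterministic selection [8] | yes | no | $O(k/\varepsilon^2)$ |
| Ridge leverage sampling [9, 4, 23] | yes | yes | $\tilde O(k/\varepsilon^2)$ |
| **Balanced Rows** | yes | yes | $\tilde O(\min\{k/\varepsilon^2,(k/\varepsilon)^{4/3}\})$ |
| **Best deterministic sampler** | yes | yes | $\tilde\Theta(k/\varepsilon^2)$ |

*Table 1: Theoretical bounds on size. New results are in bold.*

### 2.1 Sampling Matrix Sketching

**Projection-cost preserving samples.** Cohen, Elder, Musco, Musco and Persu [8] showed that $O(k/\varepsilon^2)$ weighted rows preserve the cost of every rank-$k$ projection. Streaming and online versions [9, 4, 23] are the closest earlier results, and we use the ridge leverage scores of [9].

**Subset selection.** The span of $O(k/\varepsilon)$ well-chosen rows contains a good subspace [3]. Finding that subspace needs further access to $A$. As [11] stresses, this is weaker than a bound on $\textsf{proj-err}_k$.

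**Priority and VarOpt sampling.** With $m\ge2$ rows, both methods have unbiased weights with nonpositive covariances, and $\sum_i\operatorname{Var}(w_i\|a_i\|^2)\le\|A\|_F^4/(m-1)$ [13, 20, 7]. Therefore
$$
\mathbb E\|E\|_F^2=\sum_{i,j}\operatorname{Cov}(w_i,w_j)\langle a_i,a_j\rangle^2\le\|A\|_F^4/(m-1).
$$
By (1), $\mathbb EX\le\sqrt{2k/(m-1)}\,\|A\|_F^2$, which is the additive bound conjectured in [11]. These methods cannot beat the rate $m^{-1/2}$. On a long stream of copies of $e_1$ and $e_2$ in proportions $\frac12\pm m^{-1/2}$, they sample uniformly and pick the wrong direction with constant probability.

**Adaptive streams.** Importance sampling and merge-and-reduce have guarantees even when rows are chosen adaptively [5, 16]. Theorem 2 shows that optimal samplers for projection error behave differently.

### 2.2 Discrepancy-Based Sketching

Our buffering scheme is the one used for mergeable summaries [1] and streaming discrepancy coresets [17]. Balancing a random sample goes back at least to the cube method [12], and halving by balanced pairs is used in kernel thinning [14]. Appending basis vectors, so that balanced signs also behave like independent ones, is due to Harshaw, Sävje, Spielman and Zhang [10]. A gap between error in a fixed direction and error in all directions is also known for graph sketches [6].

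We use two published tools.

**Fact 1** (Gram–Schmidt walk [2, Theorem 1.3]). *Given vectors $z_p$ of norm at most $1$, one can sample signs $\sigma_p\in\{\pm1\}$ in polynomial time so that $\mathbb E\exp\langle y,\sum_p\sigma_pz_p\rangle\le\exp(20\|y\|^2)$ for all $y$.*

**Fact 2.** *Suppose $\mathbb E\exp\langle t,\sigma\rangle\le\exp(40\|t\|^2)$ for all $t$. Let $Y_p$ be symmetric $r\times r$ matrices with $\sum_pY_p^2\preceq vI$. Then with probability at least $1-2e^{-u^2}$,*
$$
\Big\|\sum_p\sigma_pY_p\Big\|_2\le c\sqrt v\,\big(\sqrt{\log 2r}+u\big).
$$

This is Talagrand's subgaussian comparison [22, Theorems 8.5.5 and 8.6.1] applied to $\{\pm(x^TY_px)_p:\|x\|\le1\}$. That set has radius at most $\sqrt v$. Its Gaussian width is at most $\sqrt{2v\log2r}$ by the matrix Gaussian series bound [21].

## 3 New Matrix Sketching Algorithms

We first isolate two properties that imply the guarantee of FD, and then build a sampler that has them.

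### 3.1 Two Sufficient Properties

Fix an ordered eigenbasis of $C$. For an integer $s\ge1$, let $U_s$ be the span of the top $2s$ eigenvectors, let $\Pi_s$ project onto $U_s$, and set
$$
\beta_s=\tau_s/s,\qquad K_s=C+\beta_sI .
$$
Note that $\lambda_{2s+1}(C)\le\beta_s$. Let $\ell$ be a power of two and let $\eta=1/35$. We ask the following of $E=B^TB-C$, for every power of two $s\le\ell$.

- **Property 1:** $|x^TEx|\le\eta\sqrt{s/\ell}\;x^TK_sx$ for all $x$.
- **Property 2:** $|x^TEx|\le\eta\,(s/\ell)\;x^TK_sx$ for all $x\in U_s$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $G\succeq0$ and $\beta\ge0$. Let $P$ project onto $k$ top eigenvectors of $G$, and let $Q$ be any orthogonal projector of rank at most $k$. Put $X=\langle G,P-Q\rangle$ and $S=k\beta+\sum_{i=k+1}^{2k}\lambda_i(G)$. If $\pm E\preceq\nu(G+\beta I)$, then*
$$
|\langle E,Q-P\rangle|\le\nu(2X+5S).
$$

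**Lemma 2.** *Any $B$ with Properties 1 and 2 has $\textsf{proj-err}_k(A,B)\le1+k/\ell$ for all $k\le\ell$.*

### 3.2 Balanced Rows

The only parameter is a batch size $m$, a multiple of $4$. Let $\mathcal S$ be the set of powers of two in $[1,m]$, let $J=|\mathcal S|$, and let $\theta=6J/m$.

> **Algorithm 1: Balanced Rows**
> 1. Keep buffers numbered $0,1,2,\dots$, and insert each arriving row into buffer $0$.
> 2. Whenever buffer $j$ holds $m$ rows, empty it and apply Reduce to this batch. Insert the $3m/4$ resulting rows one at a time into buffer $j+1$.
> 3. At the end, return the matrix $B$ of all buffered rows.

> **Algorithm 2: Reduce** (a batch of $m$ rows $b$)
> 1. Let $G=\sum_b bb^T$. For $s\in\mathcal S$, let $H_s=G+\frac{\tau_{2s}(G)}{s}I$ and $h_s(b)=b^TH_s^\dagger b$.
> 2. Pair up the $m/2$ rows with smallest $\sum_sh_s(b)/s$. For a pair $p=(b,b')$, let $Z_p=bb^T-b'b'^T$.
> 3. With fresh randomness, draw signs $\sigma_p$ from Fact 1 for the vectors
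> $$z_p=\frac1{\sqrt2}\left(e_p,\ \Big(\frac{H_s^{\dagger/2}Z_pH_s^{\dagger/2}}{\theta s\sqrt{2J}}\Big)_{s\in\mathcal S}\right).$$
> 4. Replace pair $p$ by $\sqrt2\,b$ if $\sigma_p=1$, and by $\sqrt2\,b'$ otherwise. Keep the unpaired rows.

For each $s$ we have $\sum_bh_s(b)=\operatorname{tr}(H_s^\dagger G)\le3s$. The scores in step 2 therefore sum to at most $3J$, and every paired row satisfies
$$
h_s(b)\le\theta s\qquad\text{for all }s\in\mathcal S. \tag{2}
$$
It follows that $\|H_s^{\dagger/2}Z_pH_s^{\dagger/2}\|_F^2\le2\theta^2s^2$, so $\|z_p\|\le1$ as Fact 1 requires.

A call to Reduce changes the Gram matrix by $\Delta=\sum_p\sigma_pZ_p$. It can be carried out in the span of the batch, using $d\cdot\operatorname{poly}(m)$ time and $\operatorname{poly}(m)$ scratch numbers.

Let $0<\delta\le1/2$ and $L=\log_2(4n/\delta)$. We may assume $m\le n$, since otherwise $B=A$. Then $J\le L$. For a sufficiently large constant $c$, define
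$$
\nu_s=cL\sqrt{s/m},\qquad \rho_s=cL^2s^{3/2}/m .
$$

**Lemma 3.** *Fix a batch, and fix subspaces $U_s$ of dimension at most $2s$. Let $P_s$ project onto $2s$ top eigenvectors of $G$. With probability at least $1-\delta/n$, for all $s\in\mathcal S$:*

*(a) $\pm\Delta\preceq\nu_sH_s$;*

*(b) $|\langle\Delta,I-P_s\rangle|\le\nu_s\,\tau_{2s}(G)$;*

*(c) $|x^T\Delta x|\le\rho_s\,x^TH_sx$ for all $x\in U_s$.*

*Proof.* We allow failure probability $\delta/(3nJ)$ for each claim and each $s$. The logarithm of its reciprocal is $O(L)$. Applying Fact 1 to the first block of $z_p$ gives
$$
\mathbb E\exp\langle t,\sigma\rangle\le\exp(40\|t\|^2). \tag{3}
$$

(a) Put $\tilde b=H_s^{\dagger/2}b$ and $Y_p=H_s^{\dagger/2}Z_pH_s^{\dagger/2}$. These matrices act on the span of the batch, which has dimension at most $m$. By (2), summing over paired rows,
$$
\sum_pY_p^2\preceq2\sum_b\|\tilde b\|^2\,\tilde b\tilde b^T\preceq2\theta sI .
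$$
Fact 2 gives $\|\sum_p\sigma_pY_p\|_2=O(\sqrt{\theta sL})\le\nu_s$.

(b) Write $\tau=\tau_{2s}(G)$. On the range of $I-P_s$, the eigenvalues of $H_s$ are at most $2\tau$. Each paired row thus has $\|(I-P_s)b\|^2\le2\tau\theta s$, and these squared norms sum to at most $\tau$. Hence $\sum_p\langle Z_p,I-P_s\rangle^2\le2\theta s\tau^2$. By (3), $|\langle\Delta,I-P_s\rangle|=O(\tau\sqrt{\theta sL})\le\nu_s\tau$.

(c) Put $Y=\sum_p\sigma_pY_p$, so that $x^T\Delta x=y^TYy$ for $y=H_s^{1/2}x$. For a fixed unit vector $y$, Fact 1 applied to block $s$ gives
$$
\mathbb E\exp(t\,y^TYy)\le\exp(80J\theta^2s^2t^2).
$$
The unit sphere of $H_s^{1/2}U_s$ has a $\frac14$-net of size at most $9^{2s}$. The supremum of $|y^TYy|$ on this sphere is at most twice its maximum on the net. By a union bound, the supremum is $O(\theta s\sqrt{J(s+L)})\le\rho_s$. ∎

Each call removes $m/4\ge1$ rows, so there are at most $n$ calls. Buffer $j$ receives at most $(3/4)^jn$ rows, so only $\Lambda=O(\log n)$ buffers are used.

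**Lemma 4.** *Let $s\in\mathcal S$ satisfy $32\Lambda\nu_s\le1$. If (a) and (b) hold for every batch, then $\pm E\preceq4\Lambda\nu_sK_s$. If (c) also holds for every batch, with $U_s$ as in Section 3.1, then $|x^TEx|\le4\Lambda\rho_s\,x^TK_sx$ for all $x\in U_s$.*

*Proof.* We drop the subscript $s$. Consider one batch, and write $T=\langle G,I-\Pi\rangle$ and $\tau=\tau_{2s}(G)\le T$. Apply Lemma 1 with rank $2s$, ridge $\tau/s$ and $Q=\Pi$. There $X=T-\tau$ and $S\le3\tau$. Together with (b), this gives
$$
|\langle\Delta,I-\Pi\rangle|\le\nu\tau+\nu\big(2(T-\tau)+15\tau\big)\le16\nu T. \tag{4}
$$

Let $G_j$ and $E_j$ be the sums of $G$ and of $\Delta$ over all batches of buffer $j$. Then $E=\sum_jE_j$, $G_0\preceq C$ and $G_{j+1}\preceq G_j+E_j$. So $G_j\preceq C_j:=C+\sum_{i<j}E_i$.

We show by induction on $j\le\Lambda$ that
$$
\pm(C_j-C)\preceq4j\nu K,\qquad \langle C_j,I-\Pi\rangle\le(1+32j\nu)\,\tau_s(C).
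$$
This is clear for $j=0$. If it holds for $j$, then $G_j\preceq2K$ and $\langle G_j,I-\Pi\rangle\le2\tau_s(C)$. Summing over the batches of buffer $j$,
$$
\sum H\preceq G_j+\frac{\langle G_j,I-\Pi\rangle}{s}I\preceq2K+2\beta I\preceq4K. \tag{5}
$$
Now (a) and (5) give $\pm E_j\preceq4\nu K$, while (4) gives $|\langle E_j,I-\Pi\rangle|\le32\nu\,\tau_s(C)$. This completes the induction and proves the first claim.

Finally, (c) and (5) give $|x^TE_jx|\le4\rho\,x^TKx$ for $x\in U$. Summing over $j$ proves the second claim. ∎

**Theorem 1.** *Balanced Rows retains $O(m\log n)$ rows. For a stream $A$ fixed in advance, its output is a sample with $\mathbb E[B^TB]=A^TA$. There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, both statements below hold.*

1. *For every integer $\ell$ with $m\ge c_0\,\ell^{4/3}L^4$ and every $k\le\ell$,*
$$\textsf{proj-err}_k(A,B)\le1+k/\ell .$$
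2. *For every $k$ and $0<\varepsilon\le1$ with $m\ge c_0\,k\varepsilon^{-2}L^4$,*
$$\textsf{proj-err}_k(A,B)\le1+\varepsilon .$$

*A deterministic variant, given $n$, retains equally many rows and always satisfies statement 2.*

*Proof.* By (3), each sign has mean zero given the past, so $B^TB$ is unbiased.

The spaces $U_s$ depend only on $A$, and not on the random choices. We may therefore apply Lemma 3 to each call, conditioned on the earlier calls. With probability at least $1-\delta$, claims (a), (b) and (c) hold for every batch. Assume this event.

For statement 1, round $\ell$ up to a power of two. For large $c_0$, every power of two $s\le\ell$ meets the hypothesis of Lemma 4, and
$$
4\Lambda\nu_s=O\big(L^2\sqrt{s/m}\big)\le\eta\sqrt{s/\ell}.
$$
This is Property 1. On $U_s$, both bounds of Lemma 4 apply, and
$$
4\Lambda\min(\nu_s,\rho_s)\le4\Lambda\sqrt{\nu_s\rho_s}=O\big(L^{5/2}s/m^{3/4}\big)\le\eta\,s/\ell .
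$$
This is Property 2, so Lemma 2 gives the claim.

For statement 2, take the power of two $s\in[k,2k)$. For large $c_0$, Lemma 4 gives $\pm E\preceq\nu K_s$ with $\nu=\varepsilon/20$. Apply Lemma 1 to $C$ with ridge $\beta_s$, where $S\le2\tau_k$. By (1), $X\le\nu(2X+10\tau_k)$, and so $X\le\varepsilon\tau_k$.

The proof of statement 2 used only (a) and (b), which can be checked from the batch. Lemma 3 shows that signs satisfying them exist. The deterministic variant finds such signs by exhaustive search. ∎

Taking $\ell=\lceil k/\varepsilon\rceil$, we get error $1+\varepsilon$ from $O(\min\{k/\varepsilon^2,(k/\varepsilon)^{4/3}\}\,L^5)$ rows. The sketch is also mergeable. Combining two sketches buffer by buffer, and reducing full batches as usual, preserves everything the proof uses.

## 4 Adversarial Data

### 4.1 Data Adversarial to Deterministic Sampling

We build a stream whose last rows are negatively correlated with the earlier rows on average, but positively correlated with every row the algorithm kept. No reweighting can repair this sign.

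**Theorem 2.** *Let $m\ge k\ge1$. For every deterministic one-pass sampling algorithm that retains at most $m$ rows, there is a stream with $n,d=O(m)$ on which*
$$
\textsf{proj-err}_k(A,B)\ge1+\tfrac1{1400}\sqrt{k/m}.
$$
*The same holds for a randomized algorithm if the last $k$ rows may depend on which rows it has retained.*

*Proof.* Let $h=400\lceil m/k\rceil$, $N=4h$ and $\kappa=N^{-1/2}\le1/40$. We use $k$ orthogonal blocks, each with its own coordinates $e_0,\dots,e_N$.

*The stream.* In every block, first send $(e_0+e_i)/\sqrt N$ for $i=1,\dots,N$. Put $g=e_0+\frac1N\sum_{i\ge1}e_i$. The Gram matrix of these rows lies between $gg^T$ and $gg^T+\kappa^2I$.

Once all blocks have been sent, call a block *thin* if at most $h$ of its rows are retained. At least $k/2$ blocks are thin. In each thin block, choose a set $T\subset[N]$ of size $h$ that contains the retained indices, and send
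$$
b=h^{-1/2}\sum_{i\in T}e_i-\kappa e_0 .
$$
For each other block, send a zero row. For $i\in T$, direct calculation gives
$$
\langle b,e_0+e_i\rangle=\kappa,\qquad \langle b,g\rangle=-\kappa/2,\qquad \|b\|^2=\|g\|^2=\langle g,e_0+e_i\rangle=1+\kappa^2 .
$$

*The optimum.* Let $C^{(j)}$ be block $j$ of $C$. Its top eigenvalue is at least $1$. In a thin block it is at least $\lambda_1(gg^T+bb^T)\ge1+\kappa/2$. Hence
$$
\|A_k\|_F^2\ge k(1+\kappa/4),\qquad \tau_k\le3k .
$$

*One block of the sample.* Let $M^{(j)}$ be block $j$ of the block-diagonal matrix $B^TB$. Let $Q'$ project onto $r$ top eigenvectors of $M^{(j)}$, all with positive eigenvalues. We claim that
$$
\langle C^{(j)},Q'\rangle\le(1+5\kappa^2)\,r. \tag{6}
$$
This is immediate if $r=0$ or the block is not thin. In a thin block, $C^{(j)}\preceq gg^T+bb^T+\kappa^2I$. For $r\ge2$, the left side of (6) is then at most $2(1+\kappa^2)+r\kappa^2$, which suffices.

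Now let $r=1$. The rows of $B$ in this block have pairwise positive inner products. By the Perron–Frobenius theorem, their top right singular vector is, up to sign, a nonnegative combination of them. Write it as
$$
v=\sum_{i\in T}y_i(e_0+e_i)+tb,\qquad y_i,t\ge0,
$$
and let $y=\sum_iy_i$. Then $\|v\|^2\ge y^2+t^2+2\kappa yt$. On the other hand,
$$
\begin{aligned}
\langle g,v\rangle^2+\langle b,v\rangle^2
&=\big((1+\kappa^2)y-\kappa t/2\big)^2+\big(\kappa y+(1+\kappa^2)t\big)^2\\
&\le(1+4\kappa^2)(y^2+t^2)+2\kappa yt\ \le\ (1+4\kappa^2)\|v\|^2 .
\end{aligned}
$$
This proves (6).

*All blocks.* We may assume $Q\ne0$. Let $\mu>0$ be the least eigenvalue of $B^TB$ on the range of $Q$. Block $j$ on the diagonal of $Q$ lies between the spectral projectors of $M^{(j)}$ for $(\mu,\infty)$ and for $[\mu,\infty)$. It is therefore a convex combination of projectors covered by (6).

Summing over the blocks gives $\langle C,Q\rangle\le(1+5\kappa^2)k$. The excess is thus at least $k(\kappa/4-5\kappa^2)\ge k\kappa/8$. Dividing by $\tau_k\le3k$ and using $h\le800m/k$ completes the proof. ∎

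**Memory in bits.** Suppose each row carries a $q$-bit label that must be output with it. Then Theorem 2 applies to every deterministic algorithm with $mq$ bits of memory, however it encodes its state. Indeed, after the first phase, some state is reached by at least a $2^{-mq}$ fraction of all labelings. These labelings can all agree in at most $m$ positions, and only those first-phase rows can be output correctly.

### 4.2 Data Adversarial to Every Sample

The second hard input is a weak rank-$k$ signal in Gaussian noise. The proof is in Appendix B.

**Theorem 3.** *For all $m\ge k\ge1$, there is a matrix $A$ such that every sample $B$ of at most $m$ rows has*
$$
\textsf{proj-err}_k(A,B)\ge1+c\min\big\{\sqrt{k/m},\ k^{3/2}/m\big\}.
$$

**Corollary 1.** *Let $\ell\ge2$. Consider one-pass sampling algorithms that guarantee $\textsf{proj-err}_k\le\ell/(\ell-k)$ for all $k<\ell$. In the worst case over inputs, the number of retained rows required is:*

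- *$\Omega(\ell^{4/3})$ and $O(\ell^{4/3}\log^5n)$, for randomized algorithms that succeed with probability $2/3$ on each fixed stream;*
- *$\Omega(\ell^2)$ and $O(\ell^2\log^5n)$, for deterministic algorithms.*

*Proof.* The upper bounds follow from Theorem 1, with $\varepsilon=k/\ell$ in the deterministic case. The deterministic lower bound is Theorem 2 with $k=1$.

For the randomized lower bound, take $k=\lceil\sqrt m\rceil$. If $k>\ell/2$, then $m=\Omega(\ell^2)$. Otherwise Theorem 3 gives $c\,m^{-1/4}\le2k/\ell\le4\sqrt m/\ell$, so $m=\Omega(\ell^{4/3})$. ∎

For a single rank $k\ge\varepsilon^{-2}$ and small $\varepsilon$, the randomized size is $\tilde\Theta(k/\varepsilon^2)$. For smaller $k$, our results place it between $\Omega(k^{3/2}/\varepsilon)$ and $\tilde O((k/\varepsilon)^{4/3})$. We do not close this gap.

## Appendix A: Projection Error from the Two Properties

The block decomposition below is in the spirit of [8]. Weighting the excess by distance from the threshold eigenvalue follows Reiss and Wahl [19].

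Write $D=Q-P$ and $\bar P=I-P$. Expanding $D^2$ gives
$$
PD^2P=-PDP,\qquad \bar PD^2\bar P=\bar PD\bar P=\bar PQ\bar P. \tag{7}
$$
Also, $\pm E\preceq\nu K$ implies $E=K^{1/2}FK^{1/2}$ for some $F$ with $\|F\|_2\le\nu$.

*Proof of Lemma 1.* Let $K=G+\beta I$, which commutes with $P$. It suffices to show $\|K^{1/2}DK^{1/2}\|_*\le2X+5S$.

Put $W=\langle K,D^2\rangle=\|K^{1/2}D\|_F^2$. By (7) and $\|D\|_F^2\le2k$,
$$
W=X+2\langle G,\bar PQ\bar P\rangle+\beta\|D\|_F^2\le X+2S .
$$
By (7), the two diagonal blocks of $K^{1/2}DK^{1/2}$ are semidefinite, and their nuclear norms sum to $W$.

For the off-diagonal blocks, let $R$ project onto the row space of $PD\bar P$. This space has dimension at most $k$ and lies in the range of $\bar P$, so $\langle K,R\rangle\le S$. Hence
$$
\|K^{1/2}PD\bar PK^{1/2}\|_*\le\|K^{1/2}PD\bar P\|_F\,\|RK^{1/2}\|_F\le\sqrt{WS}.
$$
The total is at most $W+2\sqrt{WS}\le2W+S\le2X+5S$. ∎

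*Proof of Lemma 2.* Fix $k\le\ell$, and write $\tau=\tau_k$ and $\lambda=\lambda_{k+1}(C)>0$. Let $s'$ be the least power of two that is at least $\max(k,2\tau/\lambda)$, and let $s=\min(s',\ell)$. We drop the subscript from $\beta_s$, $K_s$ and $\Pi_s$.

Since $s\ge k$, we have $\beta\le\tau/s$. Moreover, either $s<2k$ or $s<4\tau/\lambda$. In both cases $\sum_{i=k+1}^{2k}\lambda_i\le\min(\tau,k\lambda)\le4k\tau/s$. Thus $S\le5k\tau/s$ in Lemma 1.

If $s=\ell$, then (1), Property 1 and Lemma 1 give $X\le2\eta X+25\eta k\tau/\ell$. This implies $X\le k\tau/\ell$.

Otherwise $s\ge2\tau/\lambda$, so $\beta\le\lambda/2$. With $\bar\Pi=I-\Pi$, split
$$
E=\Pi E\Pi+\bar\Pi E+\Pi E\bar\Pi .
$$
Property 2 gives $\pm\Pi E\Pi\preceq\eta(s/\ell)K$. By Lemma 1,
$$
|\langle\Pi E\Pi,D\rangle|\le2\eta X+25\eta k\tau/\ell. \tag{8}
$$

For the other two terms, let $\Gamma=|C-\lambda I|$ be the matrix absolute value. By (7) and $\operatorname{tr}D\le0$,
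$$
\langle\Gamma,D^2\rangle=-\langle C-\lambda I,D\rangle\le X .
$$
On the range of $\bar\Pi$, the eigenvalues of $C$ are at most $\beta\le\lambda/2$. So $\frac\lambda2\bar\Pi\preceq\Gamma$ and $\|\bar\Pi K^{1/2}\|_2^2\le2\beta$. Since also $K\preceq\Gamma+\frac32\lambda I$,
$$
\|K^{1/2}D\bar\Pi\|_F^2\le\langle\Gamma,D^2\rangle+\tfrac32\lambda\langle\bar\Pi,D^2\rangle\le4X .
$$
As $D$ has rank at most $2k$, it follows that $\|K^{1/2}D\bar\Pi K^{1/2}\|_*\le4\sqrt{k\beta X}$. The projector $\Pi$ commutes with $K$, so Property 1 gives
$$
|\langle\bar\Pi E+\Pi E\bar\Pi,D\rangle|\le8\eta\sqrt{s/\ell}\,\sqrt{k\beta X}\le4\eta X+4\eta k\tau/\ell. \tag{9}
$$
Combining (1), (8) and (9), we get $X\le6\eta X+29\eta k\tau/\ell$. With $\eta=1/35$, this is $X\le k\tau/\ell$. ∎

## Appendix B: Error Bound for Arbitrary Samples

The weights of $m$ rows have only $m$ degrees of freedom, so they reach few subspaces. Eigenspaces are not Lipschitz in the weights, so we count these subspaces algebraically, with a grid argument of Vitushkin type [25].

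Set
$$
d=32\max(k,\lceil m/k\rceil),\qquad N=kd\ge32m,\qquad \gamma=\min\big(\tfrac12,\sqrt{d/m}\big).
$$
For $x_1,\dots,x_m\in\mathbb R^d$, let $M(w)=\sum_iw_ix_ix_i^T$ and
$$
\mathcal V=\{V\in\mathbb R^{d\times k}:\ V^TV=I,\ \ M(w)VR=V\text{ for some }w\in\mathbb R^m,\ R\in\mathbb R^{k\times k}\}.
$$
This is the set of orthonormal bases of the $k$-dimensional invariant subspaces of some $M(w)$ that lie in its range.

**Lemma 5.** *For almost all $x_1,\dots,x_m$ and every $0<t<1$, the set $\mathcal V$ contains a $t\sqrt k$-net, in Frobenius norm, of size at most $c^Nt^{-N/8}$.*

*Proof.* *Multiplicities.* If some $M(w)$ has a nonzero eigenvalue of multiplicity $p$, then $I$ belongs to
$$
\mathcal W=\operatorname{span}\{x_ix_i^T\}+\{\text{symmetric matrices of rank}\le d-p\}.
$$
This set has codimension at least $p(p+1)/2-m$ among symmetric matrices, so it is null when $p>\sqrt{2m}$. For invertible $g$, the tuple $(gx_i)$ admits such a multiplicity only if $g^{-1}g^{-T}\in\mathcal W$, which holds for a null set of $g$. By Fubini's theorem, for almost all tuples, every nonzero eigenvalue of every $M(w)$ has multiplicity at most $\sqrt{2m}\le d/22$.

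*Dimension.* An invariant subspace is a direct sum of subspaces of eigenspaces. For fixed $w$, those under consideration form a family of dimension at most $kd/22$. Adding the choices of $w$ and of a basis, the semialgebraic set $\mathcal V$ has dimension at most $m+N/22+k^2\le N/8$.

*Counting cells.* Cut $\mathbb R^N$ into cubes of side $t/\sqrt d$, and hence of diameter $t\sqrt k$. After a generic shift, $\mathcal V$ misses every grid flat of codimension greater than $N/8$.

If a cube meets $\mathcal V$, take a face of least dimension that meets it. Then $\mathcal V$ misses the boundary of this face. So the relative interior of the face contains a whole connected component of the intersection of $\mathcal V$ with the flat through the face.

Each such intersection is a projection of a real algebraic set, defined by equations of degree at most $3$ in at most $2N$ variables. By Milnor's bound [24], it has at most $3\cdot5^{2N-1}$ components.

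A face of codimension $j$ lies in $2^j$ cubes. By volume comparison, the number of codimension-$j$ grid flats that meet the ball $\|V\|_F\le\sqrt k$ is at most
$$
\binom Nj\,(8\pi eN/j)^{j/2}\,t^{-j}\le c^Nt^{-j}.
$$
Summing over $0\le j\le N/8$, at most $c^Nt^{-N/8}$ cubes meet $\mathcal V$. Choose one point of $\mathcal V$ from each. ∎

*Proof of Theorem 3.* Fix a rank-$k$ projector $P$ and a constant $t\in(0,1)$, to be chosen below. Call an $m$-tuple *useful* if some $V\in\mathcal V$ has $\|(I-P)V\|_F\le t\sqrt k$.

*Pure noise.* Let the $x_i$ be independent $\mathcal N(0,I)$ vectors. By rotation invariance, we may take $P$ to be uniformly random. Let it project onto the column space of an independent Gaussian $d\times k$ matrix $\Omega$. The event $\|\Omega\|_2\le3\sqrt d$ is independent of $P$ and has probability at least $1/3$.

Fix an orthonormal frame $V_0$. On this event, $\|(I-P)V_0\|_F\le2t\sqrt k$ implies
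$$
\|(I-V_0V_0^T)\Omega\|_F\le6t\sqrt N .
$$
The left side is the norm of a standard Gaussian vector in dimension $k(d-k)\ge7N/8$. Hence
$$
\Pr\big[\|(I-P)V_0\|_F\le2t\sqrt k\big]\le c^Nt^{7N/8}.
$$
By Lemma 5, the tuple is useful with probability at most $c^Nt^{3N/4}$.

*Adding the signal.* Now let the $x_i$ be independent $\mathcal N(0,I+\gamma P)$ vectors. Under pure noise, the likelihood ratio has second moment
$$
(1-\gamma^2)^{-mk/2}\le e^{mk\gamma^2}\le e^N .
$$
By Cauchy–Schwarz, the tuple is now useful with probability at most $c^Nt^{3N/8}$.

*The matrix.* Let $A$ have $n=\lceil c\,d\gamma^{-2}t^{-4}\rceil$ independent rows from $\mathcal N(0,I+\gamma P)$. For large $c$, the sample covariance bound [22, Theorem 4.7.1] shows that with probability at least $1/2$,
$$
\|C/n-(I+\gamma P)\|_2\le\gamma t^2/4. \tag{10}
$$
Since $m\le d/\gamma^2\le128m$, the number of $m$-subsets of rows is at most $(c\,t^{-4})^m\le c^Nt^{-N/8}$. The probability that any of them is useful is therefore at most $c^Nt^{N/4}$. This is below $1/2$ when $t$ is a small enough absolute constant.

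We can thus fix an $A$ that satisfies (10), has no useful $m$-subset, and has its rows in general position.

*The error.* If a sample $B$ of at most $m$ rows has rank at least $k$, then $Q=VV^T$ for some $V$ in the set $\mathcal V$ of an $m$-subset. So $k-\langle P,Q\rangle>t^2k$. By (10), the excess is at least
$$
\langle C,P-Q\rangle\ge n\big(\gamma t^2k-2k\cdot\gamma t^2/4\big)=n\gamma t^2k/2 .
$$
If $B$ has rank below $k$, it has fewer than $k$ rows. Extending it to $k$ rows cannot increase the excess, so the same bound holds.

Finally, (10) gives $\tau_k\le2nd$, so $\textsf{proj-err}_k\ge1+t^2\gamma k/(4d)$. If $m\le k^2$, then $d=32k$ and $\gamma\ge\frac12\sqrt{k/m}$. If $m>k^2$, then $d\le64m/k$ and $\gamma\ge1/(2\sqrt k)$. These two cases give the two terms of the minimum. ∎
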